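# A Short Proof of Length Generalization in Linear RNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

R-RASP is a counting language with finite-monoid operations, recently proposed as a predictor of length generalization in Linear RNNs (LRNNs). Its central guarantee is that an idealized learner, which fits short inputs while nearly minimizing a norm-based regularizer, eventually generalizes on every R-RASP task. We give a short, self-contained proof based on two observations. First, coordinates that carry no nonzero parameter can be deleted, so reachable states need no analysis. Second, the integer sequences built from recurrences and thresholds form a ring, so no library of feedforward constructions is needed. The proof gives correctness at all input lengths. An optional further argument extends it to diagonal-plus-rank-one transitions.

## 1 Introduction

A sequence model length generalizes if fitting short inputs makes it correct on longer ones. For Transformers, Huang et al. (2025) proved that an idealized learner does so on tasks definable in the counting language C-RASP (Yang & Chiang, 2024). Anonymous (2026) extended that language to R-RASP and gave the corresponding guarantee for LRNNs with diagonal-plus-low-rank (DPLR) transitions. That guarantee, their Theorem 1, is our subject.

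As is usual for identification in the limit (Gold, 1967), two facts are needed: only finitely many functions have bounded complexity, and some model computes the target. For the first, the original proof tracks row and column supports through three architectures, studies a chain of reachable subspaces, and counts nonzero parameters. For the second, it combines a counter, three monoid constructions, and feedforward constructions imported from the Transformer literature. We know of no other proof. We simplify both parts:

- **Finiteness by deletion.** Coordinates interact only through sums, and a coordinate without nonzero parameters contributes zero to each sum. This replaces the support sets and reachable subspaces (Lemma 1).
- **Simulation by two rules.** We use one rule for thresholds and one for linear recurrences. A recurrence with zero transition already multiplies, so the Boolean, arithmetic, conditional and membership operations are all handled as polynomials. This removes the imported constructions, and a two-cell delay replaces the sliding-window monoid (Lemma 2).

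The whole proof consists of Appendix B and the deduction following Theorem 1. It invokes no earlier result.

## 2 Background & Preliminaries

### 2.1 Sequence Model Architecture

Inputs are nonempty words $w$ over a finite alphabet $\Sigma$. An embedding initializes the residual stream to $x_t=E(w_t)\in\mathbb R^d$. Each of $L$ layers adds to the stream first the output of $H$ heads, and then the output of a one-hidden-layer MLP with ReLU or 0/1 Heaviside units. An unembedding matrix produces the logits.

**DPLR heads:** A head computes

$$
S_t=(D_t-U_tV_t^\top)S_{t-1}+B_t,\qquad S_0=0,\qquad y_t=S_t^\top q_t, \tag{1}
$$

where $S_t\in\mathbb R^{d_s\times d_v}$, the matrix $D_t$ is diagonal, and $U_t,V_t\in\mathbb R^{d_s\times r}$. Head outputs are rounded to a fixed number of fractional bits, concatenated, and multiplied by a learned output matrix. All other arithmetic is exact.

The widths and the rank $r$ may vary between models but do not depend on the input. The original proof also lets $r$ vary, since it uses the transition matrices of an arbitrary finite monoid. Appendix C treats the stricter reading in which $r$ is fixed in advance.

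**Coefficient maps:** The coefficients $D_t,U_t,V_t,B_t,q_t$ are computed from the layer's input. Anonymous (2026) chooses these maps freely when simulating programs, and specializes to Gated DeltaNet, RWKV-7 and Kimi Delta Attention when proving finiteness. We cover both uses. In an *affine head*, every entry of these coefficients (every diagonal entry, for $D_t$) is a learned affine function of $x_t$. Our models may use affine heads together with any chosen subset of the three named heads, which Appendix A recalls.

### 2.2 Idealized Learning

The learner sees all labeled words up to a given length and returns a consistent model of nearly minimal complexity. A model *matches* a Boolean function $f$ on $w$ if a designated logit at the last position equals $f(w)\in\{0,1\}$. The proof is unchanged if acceptance instead means that this logit is positive.

## 3 Theoretical Results

The definitions in this section restate those of Anonymous (2026).

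### 3.1 R-RASP

**Definition 1 (R-RASP Programs).** A program is a finite list of operations from Table 1, each of which may use earlier ones. At every position $t$, an operation has a Boolean value $P(t)$, an integer value $C(t)$, or a value $G(t)$ in a finite monoid. The program's output on $w$ is the value of its last Boolean operation at position $|w|$. We identify Booleans with 0 and 1.

| Operation | Value at position $t$ |
|---|---|
| Initial, constant | $Q_\sigma(t)=[w_t=\sigma]$; $\ 1$ |
| Boolean | $\neg P(t)$; $\ P_1(t)\wedge P_2(t)$ |
| Arithmetic | $C_1(t)\pm C_2(t)$ |
| Conditional | $C_1(t)$ if $P(t)$, otherwise $C_2(t)$ |
| Comparison | $[C_1(t)\le C_2(t)]$ |
| Counting | $\sum_{j\le t}P(j)$ |
| Local counting | $P(t-\delta)$, or $0$ if $t\le\delta$, for fixed $\delta\ge0$ |
| Prefix product | $m_1\cdots m_t$, where $m_j=\gamma(P_1(j),\dots,P_k(j))$ for a fixed map $\gamma:\{0,1\}^k\to M$ into a finite monoid |
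| Membership | $[G(t)\in X]$, for fixed $X\subseteq M$ |
| Periodic | A fixed Boolean function of $t\bmod\rho$, for fixed $\rho\ge1$ |

Table 1: **R-RASP operations.**

### 3.2 DPLR LRNNs

**Definition 2 (Hypothesis Class).** The class $\Theta$ consists of all LRNNs $\Pi$ whose parameters have some finite precision $p(\Pi)\in\mathbb N$, meaning that they are multiples of $2^{-p(\Pi)}$. (Counting integer bits toward the precision as well would not affect the proof.)

**Definition 3 (Regularizer).** With $W$ ranging over all learned matrices and vectors of $\Pi$,

$$
\mathfrak R(\Pi)=L+H+p(\Pi)+\sum_W\|W\|_F .
$$

**Definition 4 (Inference Procedure).** Let $\mathcal U_n$ be the set of models in $\Theta$ that match $f$ on all words of length at most $n/2$. A *run* is any sequence of models $\Pi_n\in\mathcal U_n$ with

$$
\mathfrak R(\Pi_n)\le\frac1n+\inf_{\Pi\in\mathcal U_n}\mathfrak R(\Pi).
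$$

**Theorem 1 (Length Generalization in the Limit).** *Let $f$ be defined by an R-RASP program. Then runs exist, and every run has $\sup_n\mathfrak R(\Pi_n)<\infty$. Moreover, there is an $N_0$ such that, in every run and for every $m>N_0$, the model $\Pi_m$ matches $f$ on all inputs.*

*Proof.* We use two facts, proved in Appendix B. Models with bounded regularizer compute only finitely many functions (Lemma 1), and some $\Pi^*\in\Theta$ matches $f$ everywhere (Lemma 2).

Since $\Pi^*$ lies in every $\mathcal U_n$, runs exist and satisfy $\mathfrak R(\Pi_n)\le K:=\lceil\mathfrak R(\Pi^*)\rceil+1$. Consider the finitely many functions computed by models with $\mathfrak R\le K$. For each one that fails to match $f$, choose a word on which it fails. Let $N_0$ be twice the greatest length of a chosen word, or $0$ if there is none. For $m>N_0$, the model $\Pi_m$ matches $f$ on every chosen word, so it computes none of the failing functions. □

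The original conclusion is the special case of inputs of length at most $m$. The original wording mentions boundedness before the hypothesis $f\in$ R-RASP, but boundedness cannot hold for every $f$. By the argument above, any bounded run eventually matches $f$ everywhere, and $\Theta$ is countable.

## 4 Discussion

**Related Work:** Eliminating finitely many wrong hypotheses is the argument of Gold (1967), applied to length generalization by Huang et al. (2025) and Chen et al. (2025). Huang et al. (2025) and Anonymous (2026) both bound the number of nonzero parameters using norm and precision, as we do. The closest precedent for our deletion step is the sparsification lemma of Mușat (2026) for looped Transformers. For DPLR heads, the additional point is that a state row influences other rows only through $V_t$, and the output only through $q_t$.

From Anonymous (2026) we keep the running-sum counter, the classical one-hot representation of a monoid, and the use of cyclic groups for periodic predicates. Counting in state space models was studied by Sarrof et al. (2024) and Alsmann et al. (2026). The blockwise schedule in Appendix C comes from the automata simulations of Peng et al. (2025) and Merrill et al. (2026).

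**Why Multiply in the Head:** The original proof stores unscaled counts and leaves all pointwise operations to the MLP. For conditionals, this needs a further argument. Every ReLU/Heaviside feedforward network $F$ satisfies

$$
\|F(x)-F(x')\|\le c\,(\|x-x'\|+1)
$$

for some $c$, because affine maps and both activations do, and composition preserves the property. So no such network maps $(P,C)$ to $PC$ for all $P\in\{0,1\}$ and $C\in\mathbb N$. One remedy is to first eliminate conditionals by case splitting, as in Yang & Chiang (2024). Using the product $S_t^\top q_t$ makes that step unnecessary.

**Limitations & Future Work:** Like the original construction, ours uses transitions such as the identity, which abstract DPLR heads allow but heads with strictly decaying gates do not. Neither proof covers a hypothesis class containing only the latter. We give no effective bound on $N_0$. We do not revisit the results of Anonymous (2026) on hybrid models, growing alphabets or communication complexity.

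## 5 Conclusion

Length generalization on R-RASP follows from two elementary properties of Equation 1. Coordinates that are never read can be removed, which leaves finitely many functions under any bound on the regularizer. The bilinear readout supplies multiplication, which reduces R-RASP to thresholds and linear recurrences.

## A Additional Background

The named heads have $r=1$. We take them as specified by Anonymous (2026, Appendix A.2) and omit the subscript $t$.

| Head | $D$ | $U$ | $V$ | $B$ |
|---|---|---|---|---|
| Gated DeltaNet (Yang et al., 2025) | $\alpha I$ | $\alpha\beta k$ | $k$ | $\beta kv^\top$ |
| Kimi Delta Attention (Kimi Team, 2025) | $\operatorname{diag}(\alpha)$ | $\beta k$ | $\alpha\odot k$ | $\beta kv^\top$ |
| RWKV-7 (Peng et al., 2025) | $\operatorname{diag}(\alpha)$ | $a\odot\hat\kappa$ | $\hat\kappa$ | $\tilde kv^\top$ |

The key $k$, query $q$, value $v$ and gates $\alpha,\beta,a$ come from learned projections. The gates then pass through entrywise nonlinearities. The vectors $k,q,v$ pass through at most a fixed-width depthwise convolution, SiLU, and $\ell_2$ normalization (which sends $0$ to $0$). In RWKV-7, $\tilde k$ is an entrywise multiple of $k$, and $\hat\kappa$ is a normalized entrywise multiple of $k$.

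Both proofs below also apply if the output matrix is omitted. In that case, identify each state column with the residual coordinate to which it is added.

## B Main Proofs

### B.1 Finitely Many Functions

**Lemma 1.** *For each integer $K\ge1$, the models with $\mathfrak R\le K$ compute only finitely many functions from words to logits.*

*Proof.* The parameters of such a model are multiples of $2^{-K}$ whose squares sum to at most $K^2$. They therefore lie in a fixed finite set, and at most $4^KK^2$ of them are nonzero.

By a *coordinate* we mean an index along an axis of variable size: a residual coordinate, a hidden unit, a row or column of a state, or a column index of $U_t,V_t$ in an affine head. Call a coordinate *idle* if all parameters that it indexes are zero. Each parameter is indexed by at most three coordinates, so at most $3\cdot4^KK^2$ coordinates are not idle.

Any entry of a key, of $q_t$, or of $V_t$ that has an idle index is zero. For affine heads this is immediate. For the named heads it holds because $\operatorname{SiLU}(0)=0$ and $V_t$ is an entrywise multiple of the key.

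Every step of the forward pass either acts entrywise or sums over an index. In particular, multiplication by $D_t$ acts entrywise. The sums over coordinates are exactly the following, and in each one, a term with an idle summation index has a zero factor.

| Sum | Zero factor |
|---|---|
| A learned linear map | The weight |
| The squared norm of a key or query | The entry of that vector |
| $U_tV_t^\top S_{t-1}$ | The entry of $V_t$ |
| $S_t^\top q_t$ | The entry of $q_t$ |

Deleting all idle coordinates therefore changes no remaining activation and no logit. What is left has at most $K$ layers, at most $K$ heads per layer, boundedly many coordinates, and parameters from a fixed finite set. There are finitely many head types and activation functions, so there are finitely many such models. □

### B.2 Simulating R-RASP

**Lemma 2.** *For every R-RASP program, some LRNN with integer parameters computes its output exactly on all words.*

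*Proof.* A *signal* assigns an integer $a_t$ to each position $t$ of each word. Let $\mathcal A$ be the smallest set of signals that contains the integer constants and the $Q_\sigma$ and is closed under two rules.

- **(T)** If $a\in\mathcal A$, then $[a_t>0]$ is in $\mathcal A$.
- **(R)** If all entries of a square matrix $A_t$ and vectors $b_t,q_t$ are in $\mathcal A$, then so is $q_t^\top s_t$, where $s_t=A_ts_{t-1}+b_t$ and $s_0=0$.

*Every signal in $\mathcal A$ is computed by an LRNN.* Fix a finite derivation of the signal, and give each signal in the derivation its own residual coordinate. The embedding writes the constants and the $Q_\sigma$, and sets the other coordinates to zero. Each rule application then takes one layer, which adds its result to the corresponding coordinate:

- For (T), use one Heaviside unit with input $2a_t-1$.
- For (R), use one affine head with $D_t=0$, $U_t=-A_t$, $V_t=I$, $B_t=b_t$ and query $q_t$.

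The unembedding reads the desired coordinate, and all other weights are zero. Parameters and activations are integers, so rounding has no effect.

*Every R-RASP operation stays in $\mathcal A$.* Taking $A_t=0$ in (R) gives $q_t^\top b_t$, so $\mathcal A$ is a ring. Taking $q_t$ to be a standard basis vector gives any entry of $s_t$. Represent monoid values by one-hot vectors of signals, and induct along the program.

1. **Pointwise operations.** Negation, conjunction, arithmetic and conditionals are the polynomials
$$1-P,\qquad P_1P_2,\qquad C_1\pm C_2,\qquad PC_1+(1-P)C_2.$$
Membership is a sum of one-hot entries. Comparison is (T) applied to $C_2-C_1+1$.

2. **Counting.** Use $s_t=s_{t-1}+P(t)$.

3. **Local counting.** For any $a\in\mathcal A$, the recurrence $(s_t,s'_t)=(a_t,s_{t-1})$ has $s'_1=0$ and $s'_t=a_{t-1}$ for $t>1$. Apply this delay $\delta$ times.

4. **Prefix products.** Write $e_g$ for the one-hot vector of $g\in M$, and $e$ for that of the identity. Define $A_t$ by $A_te_g=e_{gm_t}$. Each entry of $A_t$ is a 0/1 function of the bits $P_1(t),\dots,P_k(t)$, hence an integer polynomial in them. The vector $s_t=e_{m_1\cdots m_t}-e$ satisfies
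$$s_t=A_ts_{t-1}+(A_t-I)e,\qquad s_0=0,$$
so the entries of $s_t+e$ lie in $\mathcal A$.

5. **Periodic predicates.** These are membership tests on the prefix product in $\mathbb Z/\rho\mathbb Z$ with every $m_t$ equal to the residue $1$. □

## C Rank-One Transitions

This section is needed only if the rank $r$ is bounded in advance.

**Proposition 1.** *Theorem 1 remains true if all heads must have $r\le r_0$, for any fixed $r_0\ge1$.*

*Proof.* Lemma 1 passes to subclasses. Define $\mathcal A_1$ like $\mathcal A$, but restrict (R) to transitions $D_t-u_tv_t^\top$, where $D_t$ is diagonal and the entries of $D_t,u_t,v_t$ lie in $\mathcal A_1$. As in Lemma 2, rank-one models compute every signal in $\mathcal A_1$, and $\mathcal A_1$ is a ring closed under delays. It suffices to show that $\mathcal A_1$ is closed under the unrestricted rule (R).

The $k$th binary digit $z^k_t$ of $t$ flips exactly when all lower digits of $t$ are zero:

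$$
z^k_t=(1-2c_t)z^k_{t-1}+c_t,\qquad c_t=\prod_{l<k}(1-z^l_t).
$$

Hence $\mathcal A_1$ contains these digits, and so contains the indicator of every residue class modulo a power of two.

Now take a recurrence $s_t=A_ts_{t-1}+b_t$ with entries of $A_t,b_t$ in $\mathcal A_1$. Pad its dimension to a power of two $N$, and set $A_t,b_t,s_t$ to zero for $t\le0$. Write $t=jN+i$ with $0\le i<N$, and say that $t$ lies in block $j$. Unrolling fewer than $2N$ steps expresses both $s_{jN}$ and $s_t$ as affine functions of $s_{(j-1)N}$. For each fixed $i$, the coefficients are polynomials in delayed entries of $A_t,b_t$. Selecting by the indicator of $i$ shows that, as signals in $t$, these coefficients lie in $\mathcal A_1$.

Keep a state $h$ consisting of two banks of $N$ cells, initially zero. At time $t$, overwrite cell $i$ of bank $j\bmod2$ with entry $i$ of $s_{jN}$, computed by applying the affine function above to the other bank. Throughout block $j$, that other bank holds $s_{(j-1)N}$. Indeed, both banks stay zero during block $0$, and each block $j\ge1$ fills its own bank with $s_{jN}$.

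Overwriting the cell with basis vector $e$ by a value $\ell^\top h+\beta$ is the update

$$
h\longmapsto\bigl(I-e(e-\ell)^\top\bigr)h+\beta e .
$$

Selecting by $t\bmod2N$ shows that the entries of $e,\ell,\beta$ lie in $\mathcal A_1$, so this recurrence is permitted. Reading the other bank puts the entries of $s_{(j-1)N}$ in $\mathcal A_1$. The entries of $s_t$, and then $q_t^\top s_t$, follow by ring operations. □
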